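# Nearly Poisson input can make a binding neuron with a short feedback delay fire as a finite-order Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson-driven binding neuron that excites itself through a one-impulse line with delay $\Delta$ has interspike intervals (ISIs) that form no Markov chain of finite order. We study how far this result extends to renewal input. We treat a class of resetting neurons that includes the binding and leaky integrate-and-fire models. Such a neuron needs at least $N\ge2$ impulses to fire, and $N$ impulses suffice if they span less than a time $T$.

If $\Delta>T$, the order stays infinite for all input interval laws in a weak neighbourhood of the exponential law. If $\Delta\le T$, it does not. For every $n\ge1$, moving each Poisson interval by at most $\Delta/(N(n+1)-1)$ onto a suitable lattice makes the order exactly $n$. No renewal input obtained with displacements bounded by a number smaller than $\Delta/(N(n+1))$ achieves this.

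For inputs with a density on $(0,b]$, where $(N-1)b<\Delta\le T$, the order is finite if and only if the $(N-1)$-fold and $N$-fold convolutions of the input law are mutually singular. If also $\Delta>Nb$, a finite order equals $2\Delta/(Na)+O(1)$, where $a$ is the lower end of the support and the error is bounded independently of $\Delta$.

## 1. Introduction

A recording of a neuron shows when it fires. It does not show the impulses that are travelling back to it. Earlier ISIs carry information about those impulses, and this gives the ISI sequence a memory. The length of the memory is measured by the Markov order, which has also been tested experimentally [7].

Kravchuk and Vidybida [1] proved that the order is infinite for a binding neuron with threshold 2 and delayed excitatory feedback. To shorten their formulas, they took the delay $\Delta$ smaller than the time $\tau$ for which the neuron stores an impulse. Vidybida [2] extended the theorem to a broad class of deterministic resetting neurons. There are also versions for inhibitory feedback [3, 4] and for refractoriness [5].

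All these theorems assume Poisson input. An extension to a wide class of renewal inputs was suggested in [2], and the renewal case was raised again in [4]. The closest work on renewal input appears to be [6]. It finds the distribution of a single ISI under inhibitory feedback and does not address the Markov order.

In this paper we prove the suggested extension for neurons that add up decaying traces of their inputs, whenever the input interval law has full support. Our main results show where the extension stops. For the binding neuron, infinite order is stable under weak perturbations of the Poisson input exactly when $\Delta>\tau$. In the case considered in [1], inputs that give finite order accumulate at the Poisson stream, and we find their distance from it with the sharp leading constant. For short delays and input densities with small enough support, we also give a necessary and sufficient condition for finite order, with matching bounds on the order.

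## 2. The object under consideration

### 2.1. Neuron model

Fix a threshold $\theta\ge1$ and a nonincreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=\varphi(0+)=1$. The excitation at time $t$ is $\sum\varphi(t-t')$, summed over the impulses received at moments $t'\le t$ since the last spike. When the excitation exceeds $\theta$, the neuron fires and erases all these impulses. Firing is therefore possible only when an impulse arrives. Put

$$N=\lfloor\theta\rfloor+1\ge2,\qquad T=\sup\{t:\ 1+(N-1)\varphi(t)>\theta\}\in(0,\infty].$$

Fewer than $N$ impulses never trigger the neuron. Any $N$ impulses that are received since the last spike and span less than $T$ do trigger it.

The binding neuron with threshold $N$ has $\varphi=\mathbf 1_{[0,\tau]}$, $\theta=N-\frac12$ and $T=\tau$. The leaky integrate-and-fire neuron has $\varphi(t)=e^{-t/\tau}$ and $T=\tau\ln\frac{N-1}{\theta-1}$. For $N=2$, this is the time called $T_2$ in [4, 6].

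### 2.2. Feedback line action

The line is that of [1]. It holds at most one impulse and delivers it after the delay $\Delta$. The delivered impulse acts like an input impulse. A spike enters the line if the line is empty or becomes empty at that very moment.

Let $t_i$ be the ISI that begins with spike $i$. Let $s_i\in(0,\Delta]$ be the time to live of the impulse in the line just after that spike. Then

$$s_{i+1}=\begin{cases}s_i-t_i,&t_i<s_i,\\ \Delta,&t_i\ge s_i.\end{cases}\tag{1}$$

We call spike $i$ an *echo* if it coincides with a delivery, that is, if $t_{i-1}=s_{i-1}$. The line delivers at most one impulse per ISI, so every ISI contains an input impulse.

### 2.3. Input stream

The input intervals are independent, with a common law $\mu$ on $(0,\infty)$. Let $X_j$ be the sum of the first $j$ of them, let $\mu_j$ be its law, and put $a=\inf\operatorname{supp}\mu$.

We call $\mu$ *admissible* if $P(X_{N-1}<T)>0$ and at least one of the following holds:

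- **(U)** $\mu((2\Delta,\infty))>0$;
- **(D)** $\mu$ has a density and $\Delta\le T$.

Every law with full support is admissible. Lemma 1 below shows that an admissible law determines a unique stationary regime. We always consider that regime.

## 3. Statement of the problem

**Definition.** *The order $\operatorname{ord}(\mu)$ is the least $n\ge0$ such that the conditional law of $t_i$ given $(t_j)_{j<i}$ is almost surely a function of $t_{i-n},\dots,t_{i-1}$. If there is no such $n$, the order is infinite.*

By martingale convergence, this agrees with the definition through finite pasts used in [1].

Fix an intensity $\lambda>0$. Let $d(\mu)$ be the infimum of those $\varepsilon$ for which a variable $\xi$ of law $\mu$ can be coupled to an exponential variable $Y$ of rate $\lambda$ with $|\xi-Y|\le\varepsilon$ almost surely. If $d(\mu)\to0$, then $\mu$ converges weakly to the exponential law.

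**Theorem 1.** *Let $\Delta>T$. There is a weakly open set of admissible laws, containing all laws with full support, on which $\operatorname{ord}(\mu)=\infty$.*

**Theorem 2.** *Let $\Delta\le T$ and $n\ge1$.*

*(a) Every admissible $\mu$ satisfies*

$$\operatorname{ord}(\mu)\ge\Big\lceil\frac{\Delta}{Na}\Big\rceil-1,\tag{2}$$

*where the right side is infinite if $a=0$.*

*(b) Every $\mu$ with $d(\mu)<\dfrac{\Delta}{N(n+1)}$ is admissible and has $\operatorname{ord}(\mu)>n$.*

*(c) There is an admissible lattice law $\mu$ with $d(\mu)=\dfrac{\Delta}{N(n+1)-1}$ and $\operatorname{ord}(\mu)=n$. It gives equality in (2).*

Thus the exponential law has a weak neighbourhood of infinite order if and only if $\Delta>T$. Laws with full support give infinite order at every delay.

**Theorem 3.** *Let $\Delta\le T$, and let $\mu$ be admissible and have a density.*

*(a) If $\mu_{N-1}$ and $\mu_N$ are not mutually singular on $(0,\Delta)$, then $\operatorname{ord}(\mu)=\infty$.*

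*(b) Suppose that $\mu((0,b])=1$ and $(N-1)b<\Delta$. Then the order is finite if and only if $\mu_{N-1}\perp\mu_N$. In that case $a>0$, and if $\Delta>Nb$,*

$$\operatorname{ord}(\mu)\le\frac{2\Delta}{Na}+\frac ba+5.$$

*(c) If $a>0$, then $\operatorname{ord}(\mu)\ge\dfrac{2\Delta}{Na}-C$, where $C$ depends only on $\mu$ and $N$.*

## 4. Proof outline

The auxiliary stream $(t_i,s_i)$ was introduced in [1]. Renewal input requires one more variable, the time $e_i$ between spike $i$ and the latest input impulse at or before it. Given the whole history up to spike $i$, the law of the future depends only on the state $(s_i,e_i)$.

If spike $i$ is not an echo, then $e_i=0$. An ISI with $t>s$ leads to the state $o=(\Delta,0)$. We write $F(\cdot\mid s)$ for the law of an ISI that starts in the state $(s,0)$.

**Lemma 1.** *Let $\mu$ be admissible.*

*(a) There is a unique stationary regime. It is ergodic, and $P(t_{-1}>s_{-1})>0$.*

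*(b) If $\mu$ has a density, then almost surely no delivery coincides with an input impulse, and a spike is an echo if and only if another spike precedes it by exactly $\Delta$.*

*(c) Almost surely, $s_i$ is a function of $(t_j)_{j<i}$.*

**Proof.** (a) Groups of $N$ input impulses spanning less than $T$ occur infinitely often, so all ISIs are finite. We show that the number of ISIs up to the first one with $t>s$ has a mean bounded uniformly in the initial state. Since each ISI contains an input impulse, it suffices to find a fixed pattern of input intervals, of positive probability, that forces such an ISI.

Under (U), take one interval longer than $2\Delta$. At most one spike occurs inside it, so some ISI exceeds $\Delta$.

Under (D), choose $m\ge0$ and a compact interval $I\subset(\Delta/(m+1),\Delta/m)$ with $\mu(I)>0$, where $\Delta/0=\infty$. As long as no ISI with $t>s$ occurs, there are spikes at the times $s_0+l\Delta$, $l\ge0$. Almost surely no input arrives at these times. Each ISI then contains exactly $N$ impulses, so each window between two consecutive such times contains $-1$ modulo $N$ inputs.

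Now take a block of $L$ input intervals from $I$. Every window inside the block contains $m$ or $m+1$ inputs. If $L$ is large enough, both counts occur, because $\Delta/x$ stays in a compact subset of $(m,m+1)$ for $x\in I$. The two counts cannot both be $-1$ modulo $N$. So this block is a suitable pattern.

The chain therefore reaches the single state $o$ in bounded mean time from every state. Such a chain has a unique invariant probability law and is ergodic under it (Kac's theorem, see [9, Ch. 10]). ISIs with $t>s$ occur almost surely, so they have positive stationary probability.

(b) Count time from a visit to $o$ and put $X_0=0$. All later spikes and deliveries occur at times $X_j+l\Delta$ with $l\ge0$, and $l\ge1$ for deliveries. Almost surely no difference $X_j-X_k$ with $j\ne k$ is a multiple of $\Delta$. Hence no input coincides with a delivery or follows a spike by exactly $\Delta$. Every echo does follow a spike by $\Delta$.

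(c) By (1) and ergodicity, it suffices to find an event of positive probability, determined by the past ISIs, that forces $s_i=\Delta$. Under (U), take $t_{i-1}>\Delta$. Under (D), take the event that spike $i$ is an echo, if its probability is positive.

Suppose finally that (D) holds and echoes have probability zero. We first show that $a>0$. If $a=0$, choose $\beta\in(0,\Delta)$ with $\mu((\beta,\infty))>0$. Starting from $o$, the following has positive probability: the input reaches $(\Delta-\beta,\Delta)$, a few very short intervals bring the number of inputs to $-1$ modulo $N$, and the next interval exceeds $\beta$. This produces an echo, a contradiction.

Without echoes all $e_i$ vanish, so $t_i<s_i$ implies $Na\le t_i<\Delta$. Hence the event $t_{i-1}\notin[Na,\Delta]$ forces $s_i=\Delta$. To see that it has positive probability, start from $o$ and let sufficiently many input intervals be shorter than $Na/(N-1)$. The ISI containing the first delivery then either exceeds $\Delta$, or consists of $N-1$ input intervals and is shorter than $Na$. ∎

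Let $P_o$ be the stationary law conditioned on $t_{-1}>s_{-1}$. Under $P_o$, spike $0$ is not an echo and its state is $o$.

**Lemma 2.** *If $\mu$ is admissible and $\operatorname{ord}(\mu)\le n$, there is a kernel $Q$ such that, $P_o$-almost surely,*

$$F(\cdot\mid s_i)=Q(\cdot\mid t_{i-n},\dots,t_{i-1})\quad\text{whenever spike } i \text{ is not an echo}.\tag{3}$$

**Proof.** By Lemma 1(c), the past ISIs determine $s_i$ and the event $t_{i-1}\ne s_{i-1}$. On this event the state is $(s_i,0)$, so the conditional law of $t_i$ is $F(\cdot\mid s_i)$. This gives (3) almost surely in the stationary regime, and hence under $P_o$. ∎

The proofs now proceed in three steps.

- *Step 1.* If the same ISI values can arise both with and without a delivery, arbitrarily long ISI sequences fit two different positions of the impulse in the line. This contradicts (3) for every $n$ (Sections 5.1–5.3).
- *Step 2.* For $\Delta\le T$, a delivery replaces exactly one input impulse. We choose the input so that the missing impulse can be read from the ISI, and we prove a matching lower bound (Sections 5.4 and 5.5).
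- *Step 3.* For densities, an echo is recognized by looking back one more delay. This doubles the order (Sections 5.6 and 5.7).

Tracking two hidden states along one observed word is a standard device for finite-state sources; see [8].

## 5. Main calculations

### 5.1. A test for infinite order

**Lemma 3.** *Let $\mu$ be admissible, let $k\ge2$, and let $J\subset(\Delta/k,\Delta/(k-1))$ be an interval. Put*

$$S_l=\{\Delta-x_1-\dots-x_l:\ x_1,\dots,x_l\in J\},\qquad 0\le l<k.$$

*Suppose that a nonzero measure $\kappa$ on $J$ satisfies $F(\cdot\mid s)\ge\kappa$ for all $s\in\bigcup_l S_l$. Suppose also that $F(\cdot\mid s)\ne F(\cdot\mid\Delta)$ for all $s\in S_{k-1}$. Then $\operatorname{ord}(\mu)=\infty$.*

**Proof.** Any $k-1$ points of $J$ sum to less than $\Delta$, and any $k$ points sum to more. Start from $o$. While the ISIs stay in $J$, there are no echoes and $s_i\in S_{i\bmod k}$. By induction, the $P_o$-law of $(t_0,\dots,t_{i-1})$ dominates $\kappa^{\otimes i}$.

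Suppose that the order is at most $n$, and take a multiple $i>n$ of $k$. Equation (3) at index $i$ gives $Q(\cdot\mid w)=F(\cdot\mid\Delta)$ for $\kappa^{\otimes n}$-almost every $w$. At index $i-1$ it gives $Q(\cdot\mid w)\ne F(\cdot\mid\Delta)$ for $\kappa^{\otimes n}$-almost every $w$. This is a contradiction. ∎

### 5.2. Long delay: proof of Theorem 1

We find an open set of inputs on which the feedback impulse does not change the firing time.

Choose a continuity point $v\in(T,\Delta)$ of $\varphi$. For $0\le m\le N-1$, let $j(m)$ be the least integer $j$ with $m\varphi(v)+j>\theta$. This sequence is nonincreasing and $j(0)=N$. Also $j(N-1)\ge2$, because $v>T$. So there is $m\le N-2$ with $j(m)=j(m+1)=:j$, which means

$$(m+1)\varphi(v)+j-1\le\theta<m\varphi(v)+j.\tag{4}$$

Choose $\delta>0$ so small that $2\delta<T$, $v+4\delta<\Delta$ and

$$m\varphi(v+4\delta)+j\varphi(2\delta)>\theta.\tag{5}$$

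Put $J=\big(\frac{\Delta+v}2,\frac{\Delta+v}2+2\delta\big)$ and $J'=\Delta-J$. Then $J\subset(\Delta/2,\Delta)$ and $J'\subset(0,\Delta/2)$. The distance between a point of $J'$ and a point of $J$ lies in $(v,v+4\delta)$. Define

$$E=\{X_1,\dots,X_m\in J',\ \ X_{m+1},\dots,X_{m+j}\in J\},$$

$$E'=\{X_1,\dots,X_{N-1}\in J',\ \ X_N-X_{N-1}>2\Delta\}.$$

Let $\mathcal U$ be the set of laws for which $E$, $E'$ and $\{X_{N-1}<T\}$ all have positive probability. Each event is a nonempty open set in finitely many input intervals. It has positive probability exactly when $\mu$ charges every side of some open box inside it. Hence $\mathcal U$ is weakly open and contains all laws with full support. Its members satisfy (U) and are admissible.

Let $\mu\in\mathcal U$ and $s\in J'\cup\{\Delta\}$. On $E$, at most $m+1\le N-1$ impulses arrive in $J'$, so there is no spike there. By (4), the first $j-1$ impulses in $J$ do not trigger the neuron. By (5), the $j$-th does. Therefore

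$$F(\cdot\mid s)\ge\kappa:=P(E,\ X_{m+j}\in\cdot\,).$$

An additional impulse cannot postpone the first spike. So an input that causes firing by time $\Delta/2$ when $s=\Delta$ also does so when $s\in J'$. On $E'$ the neuron fires by that time if $s\in J'$, but not if $s=\Delta$. Thus $F(\cdot\mid s)\ne F(\cdot\mid\Delta)$ for $s\in J'$. Lemma 3 with $k=2$ proves the theorem. ∎

### 5.3. The ISI law for short delay

From now on $\Delta\le T$. Let $X_1<X_2<\cdots$ be the input times counted from the start of an ISI. Up to time $\Delta$, the neuron fires precisely at the $N$-th impulse it receives. Therefore

$$\begin{aligned}t&=X_N&&\text{if } X_N<s,\\ t&=\max(s,X_{N-1})&&\text{if } X_N\ge s,\ X_{N-1}\le\Delta,\\ t&>\Delta&&\text{if } X_{N-1}>\Delta.\end{aligned}\tag{6}$$

In particular, $F(\cdot\mid s)$ equals $\mu_N$ on $(0,s)$ and $\mu_{N-1}$ on $(s,\Delta]$. For $s\le t<s'\le\Delta$, we get

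$$F((0,t]\mid s)-F((0,t]\mid s')=G(t),\qquad G(t):=P(X_{N-1}\le t<X_N).\tag{7}$$

If $\mu((a,\infty))>0$, then

$$G(t)\ge P(X_{N-1}\le t)\,\mu((a,\infty))>0\qquad\text{for }(N-1)a<t\le Na.\tag{8}$$

**Lemma 4.** *Let $\mu$ be admissible. If $\mu_{N-1}$ and $\mu_N$ are not mutually singular on $J=(\Delta/k,\Delta/(k-1))$ for some $k\ge2$, then $\operatorname{ord}(\mu)=\infty$.*

**Proof.** Let $\kappa$ be the restriction of $\mu_{N-1}\wedge\mu_N$ to $J$. Each point of the sets $S_l$ lies above all of $J$ or below all of $J$. So $F(\cdot\mid s)\ge\kappa$ on these sets, by (6).

The integral $\int_JG(t)\,dt$ is the mean length of $J\cap[X_{N-1},X_N)$. It is positive because $\mu_{N-1}(J)>0$. By (7), $F(\cdot\mid s)\ne F(\cdot\mid\Delta)$ for $s\in S_{k-1}$. Now apply Lemma 3. ∎

A density gives no mass to the points $\Delta/k$, so Theorem 3(a) follows. We also need the following fact.

**Lemma 5.** *If $\mu$ has a density and $a=0$, then $\mu_{N-1}$ and $\mu_N$ are not mutually singular on $(0,\Delta)$.*

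**Proof.** Let $B\subset(0,\Delta)$ carry the restriction of $\mu_{N-1}$ to $(0,\Delta)$, which is nonzero. Translation is continuous in $L^1$, so $\mu_{N-1}(B-x)>0$ for all small $x$. Hence $\mu_N(B)=\int\mu_{N-1}(B-x)\,\mu(dx)>0$. ∎

### 5.4. The lower bound: proof of Theorem 2(a) and (b)

We must show that $(n+1)Na<\Delta$ implies $\operatorname{ord}(\mu)>n$, for every $n\ge0$. If $a=0$ and (D) holds, this follows from Lemmas 4 and 5. So assume that $a>0$ or that (U) holds. If $a>0$, it suffices to treat the largest such $n$.

As in [1], we use $n+1$ ISIs that fit inside one delay. Choose $\eta>0$ with $(n+1)(Na+\eta)<\Delta$. Let $\kappa\neq0$ be the restriction of $\mu_N$ to $[Na,Na+\eta]$. For $i\le n+1$, the $P_o$-law of $(t_0,\dots,t_{i-1})$ dominates $\kappa^{\otimes i}$, and these histories contain no delivery.

Suppose that the order is at most $n$. Write $|w|$ for the sum of the entries of $w$. Equation (3) at $i=n$ and $i=n+1$ gives, for $\kappa\otimes\kappa^{\otimes n}$-almost every $(t,w)$,

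$$F(\cdot\mid s')=Q(\cdot\mid w)=F(\cdot\mid s),\qquad s'=\Delta-|w|,\quad s=s'-t>0.$$

If $a>0$, the maximality of $n$ gives $s\le Na\le t<s'$. Admissibility and $a<\Delta$ give $\mu((a,\infty))>0$. This contradicts (7) and (8) at the point $Na$. If $a=0$, then $G(s)\ge P(X_{N-1}\le s)\,\mu((2\Delta,\infty))>0$, which again contradicts (7). This proves (a).

An exponential variable takes arbitrarily small and arbitrarily large values. Hence $a\le d(\mu)$, and $d(\mu)<\infty$ implies (U). Under the hypothesis of (b), we have $(n+1)Na<\Delta\le T$. So $\mu$ is admissible and (a) applies. ∎

### 5.5. An input of order exactly $n$: proof of Theorem 2(c)

The input must do two things. Each ISI must show whether it contained a delivery, and an echo must leave the input stream with no hidden memory. Put

$$c=\frac{\Delta}{N(n+1)-1},\qquad h=\frac{Nc}{N-1},\qquad \xi=c+h\lfloor Y/h\rfloor,\tag{9}$$

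where $Y$ is exponential with rate $\lambda$. Let $\mu$ be the law of $\xi$. Since $h\le2c$, we have $|\xi-Y|\le c$. Also $a=c$, so $d(\mu)=c$. The law satisfies (U) and $(N-1)c<\Delta\le T$, so it is admissible.

Measure time in units of $c/(N-1)$ and take congruences modulo $N$. Then $\xi=N-1+N\Gamma$ with $\Gamma$ geometric on $\{0,1,\dots\}$, and

$$\xi\equiv-1,\qquad \Delta=(N(n+1)-1)(N-1)\equiv1.$$

Call a state $(s,e)$ *good* if its entries are integers with $s\equiv1$ and $e\equiv0$. If $e=Ng$, the condition $\xi>e$ means $\Gamma\ge g$. Given this condition, $\xi-e$ again has law $\mu$. So the input after a good state has the same law as for $e=0$, and $X_j\equiv-j$. By (6), there are three possibilities.

1. If $t<s$, then $t=X_N\equiv0$ and $t\ge Nc$. The next state $(s-t,0)$ is good.
2. If $s\le t\le\Delta$, then $t=\max(s,X_{N-1})\equiv1$. Since $X_N\not\equiv s$, the next state is $(\Delta,t-X_{N-1})$, which is good.
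3. If $t>\Delta$, the next state is $o$, which is good.

In the stationary regime $o$ has been visited in the past, so all states are good. Consequently,

$$t_i<s_i\quad\Longleftrightarrow\quad t_i\le\Delta\ \text{ and }\ t_i\equiv0.\tag{10}$$

A run of consecutive ISIs satisfying (10) lasts less than $\Delta<(n+1)Nc$. So it has at most $n$ members. By (1), $s_i$ equals $\Delta$ minus the duration of the maximal such run ending at $t_{i-1}$, which may be empty. Hence $s_i$ is a function of $t_{i-n},\dots,t_{i-1}$.

The conditional law of $t_i$ given the past is $F(\cdot\mid s_i)$, so the order is at most $n$. The right side of (2) equals $\lceil n+1-1/N\rceil-1=n$. The order is therefore exactly $n$. ∎

In this example a delivery can coincide only with the $(N-1)$-th input of an ISI. The order in which simultaneous impulses are processed thus plays no role.

### 5.6. Finite order for densities: proof of Theorem 3(b)

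The measure $\mu_{N-1}$ is concentrated on $(0,\Delta)$, so necessity follows from Theorem 3(a).

Suppose that $\mu_{N-1}\perp\mu_N$. Choose a Borel set $B$ with $\mu_{N-1}(B)=1$ and $\mu_N(B)=0$. Lemma 5 gives $a>0$. By (6), every ISI is at most $\min(\Delta,Nb)$. We claim that, almost surely,

$$s_i=\Delta\iff\text{spike } i \text{ is an echo, or spike } i-1 \text{ is not an echo and } t_{i-1}\in B.\tag{11}$$

There are three cases.

- If $t_{i-1}=s_{i-1}$, both sides hold.
- If $t_{i-1}>s_{i-1}$, then $s_{i-1}<\Delta$, so spike $i-1$ is not an echo. Thus $e_{i-1}=0$ and $t_{i-1}=X_{N-1}\in B$. Both sides hold.
- If $t_{i-1}<s_{i-1}$, spike $i$ is not an echo. If spike $i-1$ is not an echo either, then $t_{i-1}=X_N\notin B$. Both sides fail.

The latest spike $j\le i$ with $s_j=\Delta$ lies less than $\Delta$ before spike $i$. By (11) and Lemma 1(b), the spike times in the last $D=2\Delta+Nb$ time units therefore determine $s_i$. They also determine whether spike $i$ is an echo.

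A time interval of length $D$ contains at most $D/a+1$ inputs. Since $D<4\Delta$, it contains at most five deliveries. Each ISI contains $N$ impulses. Hence any

$$n_1=\lfloor(D/a+6)/N\rfloor+1$$

consecutive ISIs last longer than $D$.

It remains to deal with $e_i$, which is hidden after an echo. Suppose that $m+1$ consecutive spikes are echoes. They enclose $m$ ISIs of length $\Delta$, containing $m(N-1)$ inputs in all. Then $m\Delta\le(m(N-1)+1)b$, so

$$m\le M:=\Big\lfloor\frac{b}{\Delta-(N-1)b}\Big\rfloor.$$

The latest spike $j\le i$ that is not an echo thus has $i-j\le M+1$. Both $i-j$ and the state $(s_j,0)$ are functions of the last $n_1+M+1$ ISIs. The conditional law of $t_i$ is obtained by starting from that state and conditioning on $t_j,\dots,t_{i-1}$. Therefore

$$\operatorname{ord}(\mu)\le n_1+M+1<\infty.$$

If $\Delta>Nb$, then $M=0$, and $n_1+1\le2\Delta/(Na)+b/a+5$. ∎

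### 5.7. Memory over two delays: proof of Theorem 3(c)

We construct ISI words lasting almost $2\Delta$ that have two explanations. In one, a spike in the middle is an echo. In the other, the delivery comes just after that spike. By enlarging $C$, we may assume that $\Delta$ exceeds a constant depending on $\mu$ and $N$.

Let $f$ and $g$ be densities of $\mu_{N-1}$ and $\mu_N$, chosen to vanish off the supports. The convolution $g*g$ is an increasing limit of continuous functions, so it is positive on some open interval. Hence for a fixed even $K_0$, the power $g^{*K_0}$ is positive on a bounded open interval $I$ longer than $Na$.

Choose $K\ge K_0$ with $\Delta-(K-K_0)Na\in I$. Since $Na\in\operatorname{supp}\mu_N$, we have

$$g^{*K}(\Delta)>0,\qquad K\ge\frac{\Delta-\sup I}{Na}.\tag{12}$$

For a word $w=(x_1,\dots,x_{K-1},y,z_1,\dots,z_L)$, put

$$x_0=\Delta-\sum_{j=1}^{K-1}x_j,\qquad r=\Delta-y-\sum_{l=1}^Lz_l.$$

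Let $W$ be the set of words satisfying these conditions:

- $g$ is positive at $x_0,\dots,x_{K-1}$ and at $z_1,\dots,z_L$;
- $f(y)>0$ and $(N-1)a<y<Na$;
- $0<r\le Na$.

By (12), the allowed vectors $(x_1,\dots,x_{K-1})$ form a set of positive Lebesgue measure. For an allowed $y$, the last condition holds if $L=\lceil(\Delta-y)/(Na)\rceil-1$ and all $z_l$ are close enough to $Na$. This $L$ takes at most two values as $y$ varies. So we can fix $L\ge\Delta/(Na)-2$ for which $W$ has positive Lebesgue measure.

Under $P_o$, the word $(t_1,\dots,t_{K+L})=w\in W$ can arise in two ways.

*With an echo.* Let $t_0=x_0$. The ISI $x_{K-1}$ then starts with $s=x_{K-1}$. Suppose that its $N$-th input is due at $x_{K-1}+\rho$, where $0<\rho<a$. The preceding $N-1$ inputs arrive before $s$, so this ISI ends in an echo. The next ISI equals $\rho$ plus $N-1$ input intervals. This contributes to the law of $w$ the density

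$$\prod_{j=0}^{K-2}g(x_j)\int_0^a g(x_{K-1}+\rho)f(y-\rho)\,d\rho\ \prod_{l=1}^Lg(z_l).$$

The time to live after the word is $r$.

*Without an echo.* Let $t_0=x_0-\rho$, where $0<\rho<a$. The delivery now occurs at time $\rho$ within the ISI $y$. By (6), this contributes the density

$$\int_0^a g(x_0-\rho)\,d\rho\ \prod_{j=1}^{K-1}g(x_j)\ f(y)\prod_{l=1}^Lg(z_l).$$

The time to live after the word is $r+y$.

Both integrals are positive if $x_0$ and $x_{K-1}$ are Lebesgue density points of $\{g>0\}$ and $y$ is a density point of $\{f>0\}$. So both contributions are positive almost everywhere on $W$. In neither case is the last spike an echo.

If the order were at most $K+L$, equation (3) would give $F(\cdot\mid r)=F(\cdot\mid r+y)$ for almost every $w\in W$. But $r\le Na$ and $r+y>(N-1)a$, so $[r,r+y)$ meets $((N-1)a,Na]$. This contradicts (7) and (8). Hence

$$\operatorname{ord}(\mu)>K+L\ge\frac{2\Delta}{Na}-\frac{\sup I}{Na}-2.\qquad∎$$

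## 6. Particular cases

### 6.1. The binding neuron with threshold 2

Take the neuron and line of [1], so that $N=2$ and $\Delta<\tau$. Construction (9) rounds each Poisson interval to the nearest **odd** multiple of $c=\Delta/(2n+1)$.

Put $q=e^{-2\lambda c}$ and $p=1-q$. For $s=(2m+1)c$ with $0\le m\le n$, formula (6) gives

$$\begin{aligned}F(\{2lc\}\mid s)&=l\,p^2q^{l-1},&&1\le l\le m,\\ F(\{s\}\mid s)&=(m+1)\,p\,q^m,\\ F(\{(2l+1)c\}\mid s)&=p\,q^l,&&m<l\le n,\\ F((\Delta,\infty)\mid s)&=q^{n+1}.\end{aligned}$$

An ISI of length at most $\Delta$ contains a delivery exactly when it is an odd multiple of $c$.

As $c\to0$, the probability $F(\{s\}\mid s)$ of an echo approaches $\lambda se^{-\lambda s}$. This is the mass of the $\delta$-function found in [1]. So the feedback triggers spikes as effectively as under Poisson input, although the order is finite for every $n$.

Discreteness alone does not explain the finite order. Round each interval up to the next multiple of $c$, of either parity. Then $\mu_1$ and $\mu_2$ both charge $2c\in(\Delta/(n+1),\Delta/n)$, and Lemma 4 gives infinite order.

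### 6.2. Input with bounded jitter

Let $\mu$ have a density that is positive on $(a,b)$ and zero elsewhere, with $(N-1)b<\Delta\le T$. By Theorem 3,

$$\operatorname{ord}(\mu)<\infty\iff (N-1)b\le Na.$$

For threshold 2, the order is finite exactly when the longest input interval is at most twice the shortest. No arithmetic relation between the input and the delay is needed.

Finite order is not confined to narrow distributions. Suppose that $\mu$ is concentrated at distance less than $c/(2N)$ from the odd multiples of some $c>0$. Sums of $N-1$ and of $N$ intervals then lie at distance less than $c/2$ from multiples of $c$ of opposite parity. Hence $\mu_{N-1}\perp\mu_N$.

Any law on $(0,\Delta/(N-1))$ can be truncated, rounded and smoothed in this way, with $c\to0$. So for $\Delta\le T$, smooth densities of finite order are weakly dense among all laws on that interval.

## 7. Conclusions and discussion

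For the neurons of Section 2.1, the theorem of [1] holds at every threshold $N\ge2$ and every delay for all renewal inputs with full support. These include the gamma, lognormal and inverse Gaussian laws.

Its stability depends on the delay. For $\Delta>T$, a feedback impulse can arrive without changing the ISI, and no sufficiently small weak perturbation of the Poisson input removes this ambiguity. For $\Delta\le T$, every impulse in an ISI of length at most $\Delta$ counts. The arithmetic of the input intervals can then reveal each delivery. In this regime, the distance $d$ from the Poisson input to the inputs of order at most $n$ is

$$\frac{\Delta}{Nn}\,\big(1+O(1/n)\big),$$

whatever the intensity $\lambda$. A finite Markov order therefore does not rule out strong delayed feedback, even when the input is very close to Poisson in this distance.

Two questions remain open. First, the examples of Theorem 2 are lattice laws tuned to $\Delta$. We do not know whether densities of finite order can approach the exponential law at fixed $\lambda$ and $\Delta$. Second, Theorem 3 does not classify densities with mutually singular convolutions whose support reaches $\Delta/(N-1)$. In both cases the difficulty is that runs of echoes can be arbitrarily long, and the time since the last input stays hidden throughout such a run.
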